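# A short correctness proof and comparison of two basis construction algorithms for semi-graphoid independency models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-graphoid independency model over finitely many variables can be described by its maximal independency statements. An algorithm of Studený and Baioletti et al. computes such a basis from a starting set of statements. Lopatatzidis and van der Gaag enhanced this algorithm by discarding symmetric copies and by setting aside lonely statements, that is, statements separated from all others by one and the same condition. Their main result is that the enhanced algorithm returns an equivalent basis and that its bases are never larger. We give a short proof of this result directly from the semi-graphoid rules. The proof rests on one invariant: after $k$ iterations, either algorithm represents exactly the statements that can be derived in $k$ rounds of contraction.

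*Keywords:* Conditional independence; Semi-graphoid closure; Dominant triplets; Basis construction

## 1. Introduction

Reasoning with a joint probability distribution is often feasible only because of the conditional independencies among its variables. These independencies obey the semi-graphoid rules [7], under which a few statements can generate exponentially many others. Studený [10] proposed to store just the dominant statements of the generated model, and gave an algorithm for finding them. Baioletti, Busanello and Vantaggi [1] built symmetry into this procedure, which yielded the *Studený–Baioletti algorithm*. Representations by elementary triplets [8] and by lattices [11] have been studied as well.

Lopatatzidis and van der Gaag [5,6] designed an *enhanced algorithm*, which keeps so-called lonely statements out of its main loop and retains only one of two symmetric statements. Their main result has two parts. The outputs of the two algorithms are equivalent [6, Lemma 14], and each intermediate basis of the enhanced algorithm is a subset of its counterpart [6, Lemma 15, stated for starting sets without lonely statements]. Their proof is the only one known to us. It takes the correctness of the older algorithm from [1], handles lonely statements by a case analysis over four conditions, and obtains the subset relation by sorting the generated statements into several classes.

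In this paper we compare both algorithms with a sequence of sets that depends on neither: the *layers* obtained by applying the contraction rule in rounds. Once both are seen to compute these layers, termination, correctness and the subset relation follow together. No result from the literature is assumed, so the older algorithm is proved correct along the way. The theorem covers every starting set over finitely many variables and every choice between symmetric statements. As in the proof of [6, Lemma 8], a lonely statement must meet a single condition against all other statements. An example shows that this requirement cannot be dropped.

Several ingredients are known. The content of our Lemmas 1 and 2 is due to Studený [9,10] and Baioletti et al. [1]; we include full proofs. De Waal and van der Gaag [2, Theorem 5.1], following Studený, prove a related algorithm correct by tracking the statements dominated by its intermediate bases. Computing a fixed point through maximal elements is the principle of antichain algorithms [3]. The induction in Lemma 4 is the usual one for semi-naive evaluation in deductive databases; see [4] for evaluation with subsumption. Our contribution is to identify the tracked sets exactly and to derive the whole comparison from this identification.

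Section 2 fixes notation and Section 3 describes the two algorithms. Section 4 introduces the layers. Section 5 proves the theorem and gives two examples, and Section 6 concludes.

## 2. Semi-graphoid models and their bases

Throughout, $S$ is a finite set of variables. A *triplet* $\theta=\langle A,B\mid C\rangle$ consists of pairwise disjoint subsets of $S$ with $A,B\neq\varnothing$. Its *transpose* is $\theta^T=\langle B,A\mid C\rangle$, and its variable set is $X=A\cup B\cup C$. Primes and subscripts on a triplet carry over to $A,B,C,X$. The finite set of all triplets is written $S^{(3)}$.

**Definition 1.** The *semi-graphoid rules* are the following, where all expressions must be triplets:

- G1 (symmetry): from $\langle A,B\mid C\rangle$ derive $\langle B,A\mid C\rangle$;
- G2 (decomposition): from $\langle A,U\cup V\mid C\rangle$ derive $\langle A,U\mid C\rangle$;
- G3 (weak union): from $\langle A,U\cup V\mid C\rangle$ derive $\langle A,V\mid U\cup C\rangle$;
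- G4 (contraction): from $\langle A,U\mid C\rangle$ and $\langle A,V\mid U\cup C\rangle$ derive $\langle A,U\cup V\mid C\rangle$.

The *closure* $\overline J$ of a set $J\subseteq S^{(3)}$ consists of all triplets derivable from $J$. A *basis* for $\overline J$ is a triplet set whose closure is $\overline J$.

## 3. Constructing a basis of maximal triplets

We recall from [1,6,10] an ordering of triplets, an operator for combining them, and the two algorithms built on these notions.

### 3.1. Ordering triplets

**Definition 2.** A triplet $\theta'$ is *dominated* by $\theta$, written $\theta'\prec\theta$, if $A'\subseteq A$, $B'\subseteq B$ and $C\subseteq C'\subseteq X$. It is *g-included* in $\theta$, written $\theta'\sqsubseteq\theta$, if $\theta'\prec\theta$ or $\theta'\prec\theta^T$.

For a triplet set $K$, we let ${\downarrow}K$ be the set of triplets g-included in some member of $K$, and we abbreviate ${\downarrow}\{\theta\}$ to ${\downarrow}\theta$. The notation $K'\sqsubseteq K$ means $K'\subseteq{\downarrow}K$.

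**Lemma 1.** *The relation $\sqsubseteq$ is a preorder, in which $\theta$ is equivalent only to $\theta$ and $\theta^T$. Moreover, $\theta'\sqsubseteq\theta$ if and only if $\theta'$ is derivable from $\theta$ by G1–G3.*

**Proof.** Dominance is reflexive, and it is transitive because $\theta'\prec\theta$ implies $X'\subseteq X$. It is preserved by transposing both triplets. Hence $\sqsubseteq$ is a preorder. If $\theta'\prec\theta\sqsubseteq\theta'$, then $C'=C$ and $A'\cup B'=A\cup B$, which forces $\theta'=\theta$. The same applies with $\theta^T$ in place of $\theta$.

Each of G1–G3 yields a triplet g-included in its premise. Conversely, let $\theta'\prec\theta$. Rule G3 moves $B\cap C'$ into the third component, and G2 reduces the rest of $B$ to $B'$. The same two steps, between two uses of G1, deal with $A$. If $\theta'\prec\theta^T$, we apply G1 first. □

A member $\theta$ of $K$ is *g-maximal* in $K$ if it is g-included in no member other than $\theta$ and $\theta^T$. The set of these members is $K_{/\sqsubseteq}$. Deleting one triplet, chosen arbitrarily, from each pair of transposes in $K_{/\sqsubseteq}$ gives a *maximal non-symmetric subset* $K_{/\sqsubseteq n}$. By Lemma 1, g-maximality is ordinary maximality in a finite preorder, so

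$$
{\downarrow}(K_{/\sqsubseteq n})={\downarrow}(K_{/\sqsubseteq})={\downarrow}K
\qquad\text{and}\qquad
K_{/\sqsubseteq}=K\cap({\downarrow}K)_{/\sqsubseteq}. \tag{1}
$$

### 3.2. Combining triplets

**Definition 3.** For triplets $\theta_1,\theta_2$, let

$$
gc(\theta_1,\theta_2)=\langle A_1\cap A_2,\ (B_2\setminus C_1)\cup(B_1\cap X_2)\mid C_1\cup(A_1\cap C_2)\rangle ,
$$

provided that $C_1\subseteq X_2$, $C_2\subseteq X_1$ and the first two components are non-empty. Otherwise $gc(\theta_1,\theta_2)$ is undefined.

The set $GC(\theta_1,\theta_2)$ consists of the at most eight triplets obtained by applying $gc$ to $\theta_1,\theta_2$ in either order, each argument being transposed or not. Further,

$$GC^+(\theta_1,\theta_2)=GC(\theta_1,\theta_2)\setminus{\downarrow}\{\theta_1,\theta_2\}.$$

For triplet sets $K,M$, the sets $GC(K,M)$ and $GC^+(K,M)$ are the respective unions over $\theta_1\in K$, $\theta_2\in M$.

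Our $GC(\theta_1,\theta_2)$ is written $GC(\theta_1,\theta_2)\cup GC(\theta_2,\theta_1)$ in [6], where Definition 13 lists the eight candidates in a normal form.

### 3.3. The two algorithms

**Definition 4.** A triplet $\theta=\langle A,B\mid C\rangle\in J$ is *lonely* in $J$ if all $\theta'\in J\setminus\{\theta,\theta^T\}$ satisfy E1, or all of them satisfy E2:

- E1: $C\not\subseteq X'$;
- E2: $(A\cup B)\cap(A'\cup B')=\varnothing$.

Two more conditions are listed in [6, Lemma 8]. One requires $A\cup B\subseteq C'$ and the other requires $(A\cup B)\cap X'=\varnothing$. Each implies E2, so they give no further lonely triplets.

Let $J$ be a starting set and let $L$ be its set of lonely triplets. Fig. 1 gives the algorithms. We regard their recurrences as defined for all $k\ge1$, also beyond the iteration in which they halt.

| | Studený–Baioletti algorithm | Enhanced algorithm |
|---|---|---|
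| Start | $J'_0=N'_0=J$ | $J_0=N_0=J\setminus L$ |
| Generate | $N'_k=GC(J'_{k-1},N'_{k-1})$ | $N_k=GC^+(J_{k-1},N_{k-1})$ |
| Reduce | $J'_k=(J'_{k-1}\cup N'_k)_{/\sqsubseteq}$ | $J_k=(J_{k-1}\cup N_k)_{/\sqsubseteq n}$ |
| Halt when | $J'_k=J'_{k-1}$ | $J_k\sqsubseteq J_{k-1}$ |
| Return | $J_*=J'_k$ | $J_+=J_k\cup L$ |

**Fig. 1.** The two algorithms for basis construction.

## 4. Dividing the closure into layers

We now organise derivations into rounds. A round performs all available contractions and then applies G1–G3 freely.

**Definition 5.** For a triplet set $D$, let

$$T(D)={\downarrow}\bigl(D\cup\{\theta : \theta\text{ follows from two members of }D\text{ by one use of G4}\}\bigr).$$

The *layers* of a triplet set $K$ are $D_0(K)={\downarrow}K$ and $D_k(K)=T(D_{k-1}(K))$ for $k\geq1$.

By Lemma 1, the layers form an increasing sequence of subsets of the finite set $\overline K$. Hence $D_k(K)=D_{k-1}(K)$ for some $k$. Any such layer contains $K$ and is closed under G1–G4, so it and all later layers equal $\overline K$.

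### 4.1. Passing from one layer to the next

The operator $GC$ performs exactly one round.

**Lemma 2.** *For every triplet set $K$, we have $T({\downarrow}K)={\downarrow}(K\cup GC(K,K))$.*

**Proof.** The premises $\langle A,U\mid C\rangle$ and $\langle A,V\mid U\cup C\rangle$ of a contraction are dominated by $\theta_1$ and $\theta_2$, respectively, exactly when

$$
A\subseteq A_1\cap A_2,\quad U\subseteq B_1,\quad V\subseteq B_2,\quad C_1\subseteq C\subseteq X_1,\quad C_2\subseteq U\cup C\subseteq X_2. \tag{2}
$$

Suppose that both premises lie in ${\downarrow}K$. Then (2) holds for some $\theta_1,\theta_2$ that belong to $K$ up to transposition. We make three observations.

- We have $C_1\subseteq X_2$, $C_2\subseteq X_1$ and $U\subseteq B_1\cap X_2$. Also $V\subseteq B_2\setminus C_1$, since $V\cap C=\varnothing$. So $gc(\theta_1,\theta_2)$ is defined, and its first two components contain $A$ and $U\cup V$, respectively.
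- Its third component lies in $C$, because $C_1\subseteq C$, $C_2\subseteq U\cup C$ and $A_1\cap U=\varnothing$.
- Its variable set contains $X_1\cap X_2$, and hence $C$. Indeed, $A_1\cap A_2$ is the first component, $A_1\cap B_2$ and $B_1\cap X_2$ lie in the second, and $A_1\cap C_2$ and $C_1$ lie in the third.

Thus $\langle A,U\cup V\mid C\rangle\prec gc(\theta_1,\theta_2)$, which proves the inclusion from left to right.

Conversely, let $gc(\theta_1,\theta_2)=\langle A,B\mid C\rangle$, where $\theta_1,\theta_2$ belong to $K$ up to transposition. Put $U=B_1\cap X_2$ and $V=B\setminus U$. Then (2) holds: $C_2\subseteq U\cup C$ follows by splitting $C_2\subseteq X_1$ over $A_1,B_1,C_1$, the inclusion $U\cup C\subseteq X_2$ follows from $C_1\subseteq X_2$, and the others are read off from Definition 3. If $V=\varnothing$ or $U=\varnothing$, then (2) shows that $\langle A,B\mid C\rangle$ is dominated by $\theta_1$ or by $\theta_2$, respectively. Otherwise it is the contraction of two members of ${\downarrow}K$. In each case it lies in $T({\downarrow}K)$. □

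### 4.2. Separating the lonely triplets

A lonely triplet contributes the same isolated part to every layer.

**Lemma 3.** *For every $k\ge0$, the layer $D_k(J)$ is the disjoint union of $D_k(J\setminus L)$ and the distinct sets ${\downarrow}\theta$ with $\theta\in L$.*

**Proof.** Take $\theta=\langle A,B\mid C\rangle\in L$ and put $K=J\setminus\{\theta,\theta^T\}$. Fix a condition, E1 or E2, that all members of $K$ satisfy, and let $P$ be the set of all triplets satisfying it. The set $P$ is closed under G1–G4. For E1, this holds because all variables of a conclusion occur in a single premise. For E2, it holds because a variable in the first two components of a conclusion occurs in the first two components of some premise. Hence $D_k(K)\subseteq P$ for all $k$.

Now let $\theta_1\sqsubseteq\theta$, and let $\theta'$ be either $\theta_1$ itself or the other premise of a contraction that uses $\theta_1$. Then

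$$C\subseteq C_1\subseteq X'\qquad\text{and}\qquad\varnothing\ne A'=A_1\subseteq A\cup B,$$

so $\theta'$ violates both E1 and E2. Therefore $P$ and ${\downarrow}\theta$ are disjoint, and no contraction has one premise in each. Moreover, $GC(\theta,\theta)=\{\theta,\theta^T\}$, so Lemma 2 gives $T({\downarrow}\theta)={\downarrow}\theta$. By induction on $k$, the layer $D_k(J)$ is the disjoint union of $D_k(K)$ and ${\downarrow}\theta$.

If $\theta^T\in J$, then $\theta^T$ is lonely too, so only members of $L$ have been removed. The other members of $L$ are still lonely in $K$, and we remove them in the same way. □

## 5. Comparing the algorithms

### 5.1. Correctness and size of the constructed bases

The invariant below is proved for both algorithms at once.

**Lemma 4.** *For every $k\ge0$, we have ${\downarrow}J'_k=D_k(J)$ and ${\downarrow}J_k=D_k(J\setminus L)$.*

**Proof.** Let $(K_k,M_k)$ stand for either $(J'_k,N'_k)$ or $(J_k,N_k)$. It suffices to show that ${\downarrow}K_k=T({\downarrow}K_{k-1})$ for $k\ge1$. By (1) and $M_0=K_0$, we have $M_{k-1}\subseteq{\downarrow}K_{k-1}$. The triplets which $GC^+$ omits in iteration $k$ therefore lie in ${\downarrow}K_{k-1}$. So, for either algorithm, (1) gives

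$$
{\downarrow}K_k={\downarrow}\bigl(K_{k-1}\cup GC(K_{k-1},M_{k-1})\bigr). \tag{3}
$$

Lemma 2, applied to $K_{k-1}\cup M_{k-1}$, now yields ${\downarrow}K_k\subseteq T({\downarrow}K_{k-1})$.

For the reverse inclusion it suffices, by Lemma 2, to show that $GC(\theta_1,\theta_2)\subseteq{\downarrow}K_k$ for all $\theta_1,\theta_2\in K_{k-1}$. We use induction on $k$. If either triplet lies in $M_{k-1}$, as is always so for $k=1$, the claim follows from (3). Otherwise both lie in $K_{k-2}$, since $K_{k-1}\subseteq K_{k-2}\cup M_{k-1}$. The induction hypothesis then gives $GC(\theta_1,\theta_2)\subseteq{\downarrow}K_{k-1}\subseteq{\downarrow}K_k$. □

We can now prove the main result. Part (a) contains Lemma 14 of [6], and part (b) contains Lemma 15 of [6]. Part (c) makes precise in what sense the output is free of redundancy.

**Theorem 5.** *Let $S$ be finite, let $J\subseteq S^{(3)}$, and let $L$ be the set of lonely triplets of $J$ as in Definition 4. However the enhanced algorithm chooses between transposes, the following properties hold.*

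*(a) Both algorithms halt, the enhanced one no later than the other, and ${\downarrow}J_+={\downarrow}J_*=\overline J$. In particular, both outputs are bases for $\overline J$, with $J_+\sqsubseteq J_*$ and $J_*\sqsubseteq J_+$.*

*(b) For all $k\geq0$, we have $J_k\cup L\subseteq J'_k$ and $N_k\subseteq N'_k$. Moreover, $J_+\subseteq J_*$.*

*(c) Both outputs consist of g-maximal triplets of $\overline J$. For each g-maximal triplet $\theta$ of $\overline J$, the set $J_+$ contains exactly one of $\theta,\theta^T$, unless both belong to $L$.*

**Proof.** By (1) and Lemma 4, we have for all $k\ge1$ that

$$
J'_k=(J'_{k-1}\cup N'_k)\cap D_k(J)_{/\sqsubseteq}. \tag{4}
$$

(a) Let $p\ge1$ be least with $D_p(J)=D_{p-1}(J)$, so that $D_k(J)=\overline J$ for all $k\geq p$. By Lemma 4, the test $J_k\sqsubseteq J_{k-1}$ says that $D_k(J\setminus L)=D_{k-1}(J\setminus L)$. By Lemma 3, this is equivalent to $D_k(J)=D_{k-1}(J)$. The enhanced algorithm thus halts in iteration $p$, and

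$${\downarrow}J_+=D_p(J\setminus L)\cup{\downarrow}L=D_p(J)=\overline J.$$

By Lemma 4, the Studený–Baioletti algorithm cannot halt before iteration $p$. By (4),

$$J'_p\subseteq J'_{p+1}\subseteq\dots\subseteq\overline J_{/\sqsubseteq}.$$

It therefore halts, with $J'_p\subseteq J_*\subseteq\overline J_{/\sqsubseteq}$ and ${\downarrow}J_*=\overline J$.

(b) The two inclusions hold for $k=0$. Assume them for $k-1$. Then $N_k\subseteq N'_k$, since $GC^+$ returns a subset of what $GC$ returns. Hence $J_k\cup L\subseteq J'_{k-1}\cup N'_k$. By (4), it remains to see that the members of $J_k\cup L$ are g-maximal in $D_k(J)$.

Those of $J_k$ are g-maximal in $D_k(J\setminus L)$, by (1) and Lemma 4, and each $\theta\in L$ is g-maximal in ${\downarrow}\theta$. The parts of $D_k(J)$ in Lemma 3 are disjoint and downward closed, so a triplet that is g-maximal in its part is g-maximal in $D_k(J)$. This completes the induction. Taking $k=p$ gives $J_+\subseteq J'_p\subseteq J_*$.

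(c) We have shown that $J_+\subseteq J_*\subseteq\overline J_{/\sqsubseteq}$. A g-maximal triplet $\theta$ of $\overline J={\downarrow}J_+$ is g-included in a member of $J_+$, which must be $\theta$ or $\theta^T$. The set $J_p$ contains no pair of transposes and, by Lemmas 3 and 4, is disjoint from ${\downarrow}L$. So $J_+=J_p\cup L$ contains both triplets only if $L$ does. □

**Remark.** An implementation of the Studený–Baioletti algorithm may omit some results $gc(\theta_1,\theta_2)$ that are g-included in $\theta_1$ or $\theta_2$. This happens if it does not pair a triplet with itself. It also happens if it first tests conditions C1–C5 of [6, Lemma 4], which reject a defined result only when $U$ or $V$ is empty in the proof of Lemma 2. Such omissions affect neither (3) nor the inclusion $N_k\subseteq N'_k$, so the theorem holds for these implementations too.

### 5.2. Examples

The first example shows why we compare layers and not the sets of newly generated triplets. Braces around sets of variables are omitted.

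**Example 1.** Let $J$ consist of $\theta_1=\langle1,2\mid\varnothing\rangle$ and $\theta_2=\langle1,3\mid2\rangle$. Neither is lonely. The only member of $GC(\theta_1,\theta_2)$ is $\tau=\langle1,23\mid\varnothing\rangle$, which dominates both, so $J_1=J'_1=\{\tau\}$. The enhanced algorithm then finds $N_2=\varnothing$ and returns $\{\tau\}$. The Studený–Baioletti algorithm of Fig. 1 finds $\tau^T\in N'_2$ and returns $\{\tau,\tau^T\}$.

Here $N'_2\not\sqsubseteq N_2$. The relation $N'_k\sqsubseteq N_k$, which is part of the induction in the published proof of [6, Lemma 14], thus does not hold in general. The third iteration in [6, Fig. 3] shows the same failure. By Theorem 5, the statement of that lemma is nevertheless correct. □

The second example shows that the condition in Definition 4 cannot be allowed to vary with $\theta'$.

**Example 2.** Add $\sigma=\langle2,4\mid13\rangle$ to the starting set of Example 1. With respect to $\sigma$, the triplet $\theta_1$ satisfies only E1 and the triplet $\theta_2$ satisfies only E2. If $\sigma$ were set aside on these grounds, the enhanced algorithm would return $\{\tau,\sigma\}$. However, $\langle2,1\mid3\rangle\sqsubseteq\tau$, and contracting this triplet with $\sigma$ gives $\langle2,14\mid3\rangle\in\overline J$, which is g-included in neither $\tau$ nor $\sigma$. The property $J_*\sqsubseteq J_+$ would therefore fail. □

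## 6. Conclusions

With the lonely triplets counted in, the two algorithms represent the same layer of the closure after every iteration. The main result of Lopatatzidis and van der Gaag follows from this invariant, for all starting sets and all choices between transposes.

The proof also shows how much the enhancements can gain. By Theorem 5(a) and (b), the main loop of the enhanced algorithm runs no more iterations than that of the older one, and in each it examines a subset of the pairs that the older one examines. By Theorem 5(b) and (c), the outputs differ only by transposes, so that $|J_+|\le|J_*|\le2|J_+|$. Example 1 attains the factor two.
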